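# The Best Unbiased Normalization of a Gaussian Quaternion Estimate: A Lehmann–Scheffé Theorem for Directions

Claude

*Autonomous unpublished manuscript*

## Abstract

Under anisotropic noise, dividing an unbiased quaternion estimate by its norm tilts its mean away from the true quaternion. For a Gaussian estimate with known covariance, whose mean has unknown direction and length, we show that the tilt can be removed exactly at every noise level. Moreover, among all unit-norm estimators whose mean is parallel to the truth, a single one has the least mean-square error at every value of the unknown mean. It is obtained from an eikonal equation. This is a case of a general theorem: in any exponential family with an open parameter set of dimension at least two, the direction of the natural parameter has a uniformly best unbiased unit-vector estimator. That estimator may be randomized, but is not when the sufficient statistic has a continuous density. In the Gaussian case we give the exact minimal error and an approximation with an explicit remainder, and we confine the singularities to a flat disc whose radius is twice the largest standard deviation. In a Gaussian linear model with unknown noise level, one redundant measurement suffices for a nonrandomized best estimator to exist. With two or three it has a closed form, up to one scalar root.

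**Keywords:** attitude quaternion, normalization bias, minimum variance unbiased estimation, exponential family, eikonal equation

## 1 Introduction

Many attitude algorithms first compute a four-vector proportional to the quaternion and then divide it by its norm. QUEST [1], the fast two-vector methods [2] and the usual conversion from an attitude matrix [3, 4] can all be written this way. The same step has long been debated in quaternion filtering [5, 6]. Peng and Choukroun [7] isolated its effect by means of a two-vector estimator that is unbiased before normalization. Let the unnormalized estimate $x$ have mean $\mu$ and covariance $P$, and let $q=\mu/|\mu|$. Their second-order bias formula gives

$$(I-qq^\top)\,E\{x/|x|\}\approx-(I-qq^\top)Pq/|\mu|^2. \tag{1}$$

The mean of a random unit vector is necessarily shortened, which is harmless. The tilt (1) is a systematic attitude error, and averaging over frames does not reduce it. Ref. [7] goes on to study a Gaussian $x$, and asks whether an analytical knowledge of the bias and covariance can lead to better accuracy. Two questions follow. Can a unit-norm estimator be entirely free of tilt? If so, how accurate can it be?

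For a vector parameter, the second question is settled by the Lehmann–Scheffé theorem [8]: only one function of a complete sufficient statistic is unbiased, and it is best everywhere. That argument fails on a sphere, because unbiasedness in the sense of Lehmann [9] fixes the direction of the mean and leaves its length free. Cramér–Rao bounds for constrained or manifold-valued parameters [10–12] do not identify an optimal estimator at finite noise. The intrinsic Lehmann–Scheffé theorem of [11] rests on geometric and completeness assumptions, and starts from a given unbiased estimator. The theory in [13] is asymptotic. The optimal direction estimator of [14] is best among invariant estimators under isotropic noise. The closest construction is that of Andrews and Armstrong [15], who use the Mills ratio to estimate a ratio of Gaussian means without bias when the sign of the denominator is known. Their estimator is real-valued and unbounded. To our knowledge, no uniformly best unbiased estimator of a direction has been found under anisotropic noise.

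We answer both questions for the direction of the natural parameter of an exponential family with an open parameter set. The unbiased estimators turn out to be the gradients of scalar potentials, and a larger potential gives a smaller error at every parameter value. Since the maximum of two potentials is a potential, there is a largest one. This order property takes the place of uniqueness in the classical theorem. For Gaussian noise, the largest potential is the distance to infinity in a conformal metric. The proofs use several known tools: the integration by parts behind Stein's identity [16], Perron's method for Hamilton–Jacobi equations [17, 18], and the convexity of kinetic energy in squared variables [19].

Throughout, the length of the mean is unknown, and the sign of the quaternion is that of the mean, as in [7]. The Gaussian model is exact for the estimator of [7] when the first observation is noise-free and the second has Gaussian errors. When both are noisy it is an approximation, as it is in [7].

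Section 2 proves the general theorem. Section 3 develops the Gaussian estimator and applies it to vector observations. Section 4 locates its singularities, Section 5 treats an unknown noise level, and Section 6 concludes.

## 2 Unbiased Estimation of a Unit Vector

### 2.1 Preliminaries

Let $d\ge2$, with $d=4$ for quaternions. Suppose that the data have a sufficient statistic $y\in\mathbb R^d$ with distribution

$$Z(\theta)^{-1}e^{\theta^\top y}\,\nu(dy),\qquad Z(\theta)=\int e^{\theta^\top y}\,\nu(dy)<\infty,\qquad\theta\in\Theta. \tag{2}$$

The *carrier* $\nu$ is any nonzero Borel measure, and $\Theta$ is a nonempty open subset of $\mathbb R^d\setminus\{0\}$. The quantity to be estimated is $q=\theta/|\theta|$.

An *estimator* $\hat q$ is a unit vector computed from the data, possibly with the help of independent random numbers. It is *unbiased* if

$$(I-qq^\top)\,E_\theta\{\hat q\}=0\qquad\text{for all }\theta\in\Theta. \tag{3}$$

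For quaternions, (3) says that the vector part of the multiplicative error $q^{-1}\ast\hat q$ has zero mean. The mean-square additive error is

$$E_\theta|\hat q-q|^2=2-2q^\top E_\theta\{\hat q\}. \tag{4}$$

An unbiased estimator is *best* if it minimizes (4) among unbiased estimators for all $\theta\in\Theta$ simultaneously.

Both (3) and (4) depend only on $f(y)=E\{\hat q\mid y\}$, which satisfies $|f|\le1$ and does not depend on $\theta$. Every measurable $f$ with $|f|\le1$ arises this way: output $\pm f/|f|$ with probabilities $(1\pm|f|)/2$, using any fixed axis where $f=0$. If $|f|=1$, then $\hat q=f(y)$ almost surely.

A *potential* is a real function $u$ such that $ue^{\theta^\top y}$ is Lebesgue integrable for every $\theta\in\Theta$ and, in the sense of distributions,

$$\nabla u=-f\nu\qquad\text{for some }f\text{ with }|f|\le1. \tag{5}$$

By the Riesz representation theorem, (5) is equivalent to

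$$\Big|\int u\,\operatorname{div}\phi\;dy\Big|\le\int|\phi|\,d\nu \tag{6}$$

for all smooth, compactly supported vector fields $\phi$. Potentials that agree almost everywhere are identified.

### 2.2 The best unbiased estimator

**Theorem 1.** *In the model (2), the following hold.*

*(a) An estimator is unbiased if and only if $f\nu=-\nabla u$ for a potential $u$. This potential is unique, and*

$$E_\theta\{\hat q\}=\frac{\theta}{Z(\theta)}\int u(y)\,e^{\theta^\top y}\,dy. \tag{7}$$

*(b) There is a largest potential $U\ge0$. The function $f^*$ defined by $f^*\nu=-\nabla U$ gives a best unbiased estimator. Any unbiased estimator that matches its error at a single $\theta$ has $f=f^*$, $\nu$-almost everywhere.*

*(c) Suppose that $\nu=w\,dy$, where $w$ is positive and continuous on an open set $\Omega$ and zero elsewhere. Then $U$ is locally Lipschitz on $\Omega$ and solves the eikonal equation*

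$$|\nabla U|=w\qquad\text{almost everywhere in }\Omega. \tag{8}$$

*The best unbiased estimator is then unique and nonrandomized. It equals $\hat q^*=-\nabla U/w$, and its mean is a positive multiple of $q$.*

**Development of part (a).** Let $u$ be a potential. The integrable function $ue^{\theta^\top y}$ has as its gradient the finite measure $e^{\theta^\top y}(\theta u\,dy-f\,d\nu)$. Such a gradient has total mass zero. This gives (7), and hence (3).

Conversely, let $f$ be unbiased. The function $G(\zeta)=\int fe^{\zeta^\top y}d\nu$ is holomorphic on $\Theta+i\mathbb R^d$. By (3),

$$\zeta_jG_k(\zeta)=\zeta_kG_j(\zeta) \tag{9}$$

for all $\zeta\in\Theta$, and therefore on all of $\Theta+i\mathbb R^d$. Fix $\theta\in\Theta$ with direction $q$, and define a signed measure $u_\theta$ by

$$\int\phi\,du_\theta=\int\Big(\int_0^\infty\phi(y-sq)\,ds\Big)\,q^\top f(y)\,\nu(dy). \tag{10}$$

The total variation of $e^{\theta^\top y}u_\theta$ is at most $Z(\theta)/|\theta|$. For $\operatorname{Re}\zeta=\theta$, Eqs. (9) and (10) give

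$$\zeta\int e^{\zeta^\top y}du_\theta=\zeta\,\frac{q^\top G(\zeta)}{q^\top\zeta}=G(\zeta).$$

Thus $-e^{\theta^\top y}\nabla u_\theta$ and $e^{\theta^\top y}f\nu$ have the same Fourier transform, so $\nabla u_\theta=-f\nu$. The mollifications of $u_\theta$ are locally bounded in $W^{1,1}$. By Rellich's theorem, $u_\theta$ is a locally integrable function.

It remains to show that $u_\theta$ does not depend on $\theta$. The difference $u_\theta-u_{\theta'}$ is a constant $c$, and $|c|\min(e^{\theta^\top y},e^{\theta'^\top y})$ is integrable. Since $d\ge2$, there is a vector $v\ne0$ with $\theta^\top v=0$ and $\theta'^\top v\ge0$. The minimum is bounded away from zero on a half-infinite cylinder along $v$, so $c=0$. The common function is a potential. It is unique because adding a nonzero constant destroys integrability. ∎

**Development of part (b).** Let $u,v$ be potentials, and let the subscript $\epsilon$ denote convolution with a nonnegative mollifier. Both $|\nabla u_\epsilon|$ and $|\nabla v_\epsilon|$ are at most $\nu_\epsilon$. Hence so is $|\nabla\max(u_\epsilon,v_\epsilon)|$, almost everywhere. Letting $\epsilon\to0$ in the corresponding inequality (6) shows that $\max(u,v)$ is a potential.

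By (7), every potential satisfies $\int ue^{\theta^\top y}dy\le Z(\theta)/|\theta|$. Fix $\theta_0$, and take a sequence of potentials whose integrals at $\theta_0$ approach the supremum. By taking successive maxima, starting from the potential $0$, we may assume that the sequence is nonnegative and increasing. By monotone convergence, its limit $U$ satisfies the integrability conditions and (6), and attains the supremum.

For any potential $u$, the potential $\max(u,U)$ cannot have a larger integral than $U$. Hence $u\le U$. By (4) and (7), the error of the estimator with potential $u$ exceeds that of $f^*$ by

$$\frac{2|\theta|}{Z(\theta)}\int(U-u)\,e^{\theta^\top y}dy.$$

This is positive for every $\theta$ unless $u=U$. ∎

**Development of part (c).** On $\Omega$ we have $|\nabla U|\le w$, so $U$ is locally Lipschitz and differentiable almost everywhere. Suppose that $|\nabla U(y_0)|+2\epsilon<w(y_0)$ at a point of differentiability, with $\epsilon>0$. On the ball $|y-y_0|\le\delta$, put

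$$\psi(y)=U(y_0)+\nabla U(y_0)^\top(y-y_0)+\epsilon\,(\delta-2|y-y_0|).$$

For small $\delta$, we have $|\nabla\psi|\le w$ in the ball and $\psi<U$ on its boundary, while $\psi(y_0)>U(y_0)$. Replacing $U$ by $\max(U,\psi)$ in the ball gives a larger potential, which is impossible. This proves (8), so $|f^*|=1$. Finally, $U\ge0$ and $U\not\equiv0$, so the integral in (7) is positive. ∎

Some assumption on the carrier is needed in part (c). If $\nu$ has finite support, for instance, the only potential is zero.

### 2.3 Nuisance parameters

Further natural parameters can be removed by the usual conditioning argument [8].

**Lemma 1.** *Let the sufficient statistic $(y,T)$ have a distribution proportional to $e^{\theta^\top y+\eta^\top T}\nu_T(dy)\,m(dT)$, where $\theta\ne0$ is arbitrary and $\eta$ ranges independently over an open set. An estimator of $q$ is unbiased if and only if it is conditionally unbiased for almost every $T$. Hence the functions $f_T^*$ given by Theorem 1 for the carriers $\nu_T$, if jointly measurable in $(y,T)$, define a best unbiased estimator, with the uniqueness property of Theorem 1(b).*

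**Development.** Put $G_T(\theta)=\int f(y,T)e^{\theta^\top y}\nu_T(dy)$. For fixed $\theta$, unbiasedness says that the Laplace transform of $(I-qq^\top)G_T(\theta)\,m(dT)$ vanishes on an open set. Thus $(I-qq^\top)G_T(\theta)=0$ for almost every $T$.

Outside one null set of values of $T$, this identity holds, and $\int e^{\theta^\top y}d\nu_T$ is finite, for all rational $\theta\ne0$. Finiteness extends to all $\theta$ by convexity, and the identity extends by continuity. The converse, the optimality and the uniqueness follow by averaging over $T$. ∎

## 3 Gaussian Noise

Let the unnormalized estimate be $x\sim N(\mu,P)$, with $\mu\ne0$ unknown and $P$ known and positive definite. Let $p$ be the largest eigenvalue of $P$. This is the model (2) with

$$\theta=\mu,\qquad y=P^{-1}x,\qquad w(y)=e^{-y^\top Py/2}.$$

By the analyticity of (9), unbiasedness on any open set of means implies unbiasedness for all means.

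### 3.1 Exact formulas

**Theorem 2.** *The largest potential is*

$$U(y)=\min\Big\{\int_0^\infty w(\gamma(s))\,ds:\ \gamma(0)=y,\ |\gamma'|\le1\Big\}. \tag{11}$$

*Each minimizer, called a ray, is smooth, has unit speed, tends to infinity and satisfies*

$$(w\gamma')'=-w\,P\gamma. \tag{12}$$

*The unique best unbiased estimator is $\hat q^*(x)=\gamma'(0)$, where $\gamma$ is a ray from $y=P^{-1}x$. Every unbiased estimator satisfies*

$$E_\mu|\hat q-q|^2\ \ge\ 2-2|\mu|\,E_\mu\{U(y)/w(y)\}, \tag{13}$$

*and $\hat q^*$ attains equality for all $\mu$.*

**Development.** Let $\rho(y)$ be the infimum in (11). The straight half-line in the direction of $x=Py$ gives

$$\rho(y)\le\int_0^\infty w\big(y+sx/|x|\big)\,ds\le w(y)\int_0^\infty e^{-s|x|}ds=\frac{w(y)}{|x|}. \tag{14}$$

A curve of finite cost tends to infinity, since otherwise it would spend infinite time in some ball. Reparametrizing it by arc length lowers its cost unless its speed is already one almost everywhere. Thus $\rho$ is the distance to infinity in the Riemannian metric $w^2|dy|^2$. A minimizer exists by the Arzelà–Ascoli theorem and Fatou's lemma. Its finite arcs are shortest paths, so it is a smooth geodesic, and (12) is the geodesic equation.

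The function $\rho$ is locally Lipschitz with $|\nabla\rho|\le w$. By (14) it is a potential, so $\rho\le U$.

Conversely, (10) gives $U(y)\le\int_0^\infty w(y+sq)\,ds$ for every unit vector $q$ and almost every $y$. By continuity this holds for every $y$. So $U$ also obeys the bound (14), and it vanishes at infinity. Integrating $|\nabla U|\le w$ along a ray gives $U\le\rho$.

Along a ray, $U(\gamma(s))=\int_s^\infty w$. Wherever $U$ is differentiable, it follows that $\nabla U^\top\gamma'(0)=-w$, and so $\gamma'(0)=-\nabla U/w$. Theorem 1 now gives the optimality and, with (4) and (7), the bound (13). ∎

The ratio $U/w$ is a multivariate analogue of the Mills ratio.

Additional estimated states, such as sensor biases, do not change the answer. Let $(x,x_2)$ be jointly Gaussian with unknown mean $(\mu,\eta)$ and a known nonsingular covariance whose upper blocks are $P$ and $P_{12}$. Let $(y,T)$ be the product of the inverse covariance with $(x,x_2)$. For fixed $T$, the carrier is proportional to $w(y+P^{-1}P_{12}T)=w(P^{-1}x)$. By Lemma 1, the best unbiased estimator is still $\hat q^*(x)$.

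### 3.2 Approximation formulas

Let $n=x/|x|$ denote the ordinary normalization.

**Theorem 3.** *(a) For every $x\ne0$ and every choice of ray, $\hat q^*(x)$ is a positive multiple of $x+Pv$, where*

$$|v|\le\frac1{|x|},\qquad\Big|v-\frac{x}{|x|^2}\Big|\le\frac{5p}{|x|^3}. \tag{15}$$

*(b) For fixed $d$, as $p/|\mu|^2\to0$,*

$$E|\hat q^*-q|^2-E|n-q|^2=\frac{2\operatorname{tr}P^2-2(q^\top Pq)\operatorname{tr}P-9\,|(I-qq^\top)Pq|^2}{|\mu|^4}+O\Big(\frac{p^{5/2}}{|\mu|^5}\Big). \tag{16}$$

To leading order, the rule is to multiply $x$ by $I+P/|x|^2$ before normalizing, which cancels (1). By (16), removing the bias exactly changes the mean-square error only at fourth order in the noise. When $P$ is anisotropic, the change is a gain if $q$ lies along the largest principal axis and a loss if it lies along the smallest.

**Development of part (a).** Put $R=|x|$. Along a ray, write $t=\gamma'$, $x(s)=P\gamma(s)$ and $\ell=U/w$. Then $U'=-w$ and $w'=-w\,t^\top x(s)$. By (14),

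$$\ell'=-1+\ell\,t^\top x(s)\le0,\qquad\text{so}\qquad\ell(s)\le\ell(0)\le1/R. \tag{17}$$

By (12), $(wt-Ux(s))'=-UPt$, and $wt-Ux(s)$ tends to zero. Integrating gives

$$\frac{t(s)}{\ell(s)}=x(s)+Pv(s),\qquad v(s)=\frac1{U(s)}\int_s^\infty U\,t. \tag{18}$$

Since $U\le w/R$ along the ray, $|v(s)|\le1/R$. Taking $v=v(0)$ proves the first bound in (15).

Eq. (12) reads $t'=-(I-tt^\top)x(s)$, so (18) gives $|t'|\le p/R$. It also gives $|t(0)-n|\le2p/R^2$ and, with (17), $R\le1/\ell(s)\le R+ps+p/R$. Since $U'=-U/\ell$,

$$0\le e^{-Rs}-\frac{U(s)}{U(0)}\le e^{-Rs}\Big(\frac{ps^2}2+\frac{ps}R\Big).$$

Therefore

$$\Big|v-\frac nR\Big|\le\int_0^\infty e^{-Rs}\Big(\frac{ps^2}2+\frac{ps}R+\frac{2p}{R^2}+\frac{ps}R\Big)ds=\frac{5p}{R^3}.\qquad∎$$

**Development of part (b).** By scaling, take $|\mu|=1$. The event $|x-q|>1/2$ has probability $O(p^3)$ and may be ignored. Put $\Pi=I-qq^\top$, $\alpha=q^\top Pq$, $\beta=\Pi Pq$ and $P_\perp=\Pi P\Pi$.

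By (15), $\hat q^*=\sqrt{1-|\xi|^2}\,n+\xi$, where $\xi\perp n$ and

$$\xi=\xi_1+O(p^2),\qquad\xi_1=(I-nn^\top)Px/|x|^3.$$

Since $q^\top(\xi-\xi_1)=(q-n)^\top(\xi-\xi_1)$, it follows that

$$E\{q^\top(\hat q^*-n)\}=-\tfrac12|\beta|^2+E\{q^\top\xi_1\}+O(p^{5/2}).$$

Write $x=(1+a)q+h$ with $h\perp q$. A Taylor expansion gives

$$q^\top\xi_1=-\beta^\top h+3a\,\beta^\top h+\alpha|h|^2-h^\top Ph+O(p|x-q|^3).$$

Its mean is $3|\beta|^2+\alpha\operatorname{tr}P_\perp-\operatorname{tr}P_\perp^2+O(p^{5/2})$. Now use (4) and the identity $\operatorname{tr}P_\perp^2-\alpha\operatorname{tr}P_\perp=\operatorname{tr}P^2-\alpha\operatorname{tr}P-2|\beta|^2$. ∎

### 3.3 Vector observations

In the following two attitude problems the model holds exactly. In both, the measurement errors are additive, zero-mean and Gaussian, with a known nonsingular covariance.

*Two observations, the first one noise-free.* Let $\mathbf b_i,\mathbf r_i$ be the body and reference vectors, whose true values have unit length. Put $\mathbf s_i=(\mathbf b_i+\mathbf r_i)/2$ and $\mathbf d_i=(\mathbf b_i-\mathbf r_i)/2$. The unnormalized estimator of [7] is

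$$x=(\mathbf d_1\times\mathbf d_2,\ \mathbf s_1^\top\mathbf d_2).$$

Suppose that the first pair is exact with $\mathbf d_1\ne0$, and that both vectors of the second pair are noisy. Since $\mathbf s_1^\top\mathbf d_1=0$, the vector $x$ is the image of $\mathbf d_2$ under a known linear map of rank two. It is therefore Gaussian, with known covariance, in the plane spanned by the quaternions that agree with the first observation.

Its mean is the attitude quaternion multiplied by $\mathbf e^\top(\mathbf r_1\times\mathbf r_2^{\rm true})$, where $\mathbf e$ is the vector part of that quaternion. As the attitude and $\mathbf r_2^{\rm true}$ vary, the means cover an open subset of the plane. Theorem 2 with $d=2$ gives the best unbiased estimator based on $x$, wherever this factor is nonzero.

*Three or more noisy observations.* Let $\mathbf b_i=M\mathbf r_i+\text{noise}$, with exact references that span $\mathbb R^3$. Let $\hat M$ be the unconstrained generalized least-squares estimate of $M$. The affine function

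$$\mu(M)=(M_{23}-M_{32},\ M_{31}-M_{13},\ M_{12}-M_{21},\ 1+\operatorname{tr}M)$$

equals $4q_4q$ when $M$ is the attitude matrix of $q$ [3, 4]. The vector $x=\mu(\hat M)$ is Gaussian with known covariance. Hence $\hat q^*(x)$ is an exactly unbiased unit quaternion at every attitude with $q_4\ne0$. By the remark on additional states, it is best among all estimators that are unbiased for the direction of $\mu(M)$ at every matrix $M$ with $\mu(M)\ne0$. No optimality is claimed among estimators that are unbiased only at orthogonal $M$.

## 4 Singular Cases

The ordinary normalization is singular only at $x=0$. The estimator $\hat q^*$ is ambiguous where several rays start from the same point. Let $\mathcal E$ be the eigenspace of $P$ for its largest eigenvalue $p$, and define the flat disc

$$\mathcal D=\{x:\ x\perp\mathcal E,\ |x|\le2\sqrt p\,\}.$$

In this section the coordinates are chosen so that $P=\operatorname{diag}(p_1,\dots,p_d)$.

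**Theorem 4.** *(a) Outside $\mathcal D$, the ray is unique and $\hat q^*$ is continuous. There, $\hat q_j^*=0$ whenever $x_j=0$. For the other indices, the gains $\hat q_j^*/x_j$ are positive, and $\hat q_i^*/x_i\ge\hat q_j^*/x_j$ whenever $p_i\ge p_j$.*

*(b) If $P$ is a multiple of the identity, then $\hat q^*=x/|x|$. Otherwise, no nonrandomized unbiased estimator is continuous on all of $\mathbb R^d\setminus\{0\}$.*

Thus the best estimator amplifies the noisiest components. Under anisotropic noise, singularities away from the origin cannot be avoided, but those of $\hat q^*$ occur only where the estimate is no larger than the noise.

**Development of part (a).** Reflections in the coordinate planes preserve $w$. By (12), each component of a ray solves the linear equation

$$(w\gamma_j')'=-p_jw\gamma_j. \tag{19}$$

*Signs.* If $\gamma_j(s_0)=0$ for some $s_0>0$, reflecting the part of the ray beyond $s_0$ gives another ray. Rays are smooth, so $\gamma_j'(s_0)=0$, and then $\gamma_j\equiv0$. No component changes sign, so after reflections we may assume that all $\gamma_j\ge0$. Since $w|\gamma|\to0$, Eq. (19) gives

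$$w\,(\gamma_i'\gamma_j-\gamma_i\gamma_j')(s)=(p_i-p_j)\int_s^\infty w\gamma_i\gamma_j\ \ge0\qquad\text{if }p_i\ge p_j. \tag{20}$$

*Vanishing components.* Let $x\notin\mathcal D$ and $y_j=0$. We show that $\gamma_j\equiv0$.

If $x\not\perp\mathcal E$, choose $i$ with $p_i=p$ and $y_i>0$. At $s=0$, Eq. (20) gives $\gamma_j'(0)\le0$. Hence $\gamma_j'(0)=0$ and $\gamma_j\equiv0$.

Otherwise $R=|x|>2\sqrt p$. Multiplying (19) by $\gamma_j$ and integrating gives $\int w\gamma_j'^2=p_jL$, where $L=\int w\gamma_j^2$. In particular $L$ is finite. Using $w=-U'$, Eq. (17) and the Cauchy–Schwarz inequality,

$$L=2\int U\gamma_j\gamma_j'\le\frac2R\int w|\gamma_j\gamma_j'|\le\frac{2\sqrt{p_j}}R\,L.$$

Hence $L=0$.

*Uniqueness.* For a curve $c(\tau)$, $0\le\tau<\infty$, from $y$ to infinity, put

$$J(c)=\frac12\int_0^\infty\big(|\dot c|^2+e^{-c^\top Pc}\big)\,d\tau\ \ge\ \int_0^\infty w|\dot c|\,d\tau\ \ge\ U(y). \tag{21}$$

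Equality holds for a ray traversed with speed $w$. Its parameter covers $[0,\infty)$ because $w\le1$.

Let $\gamma,\tilde\gamma$ be two rays from $y$, parametrized in this way, and put $c_j^2=(\gamma_j^2+\tilde\gamma_j^2)/2$ with $c_j\ge0$. By convexity, $e^{-c^\top Pc}$ is at most the average of its values on the two rays. If $y_j=0$, then $c_j\equiv0$. If $y_j>0$, then $c_j>0$ and

$$\dot c_j^2=\frac{\dot\gamma_j^2+\dot{\tilde\gamma}_j^2}2-\frac{(\dot\gamma_j\tilde\gamma_j-\gamma_j\dot{\tilde\gamma}_j)^2}{4c_j^2}.$$

Since $J(c)\ge U(y)$, the last term vanishes identically. At $\tau=0$ this shows that the two rays have the same initial velocity, so they coincide.

*Continuity.* Let $x^{(k)}\to x\notin\mathcal D$, and pass to a subsequence along which the initial directions of the rays converge. The rays then converge locally uniformly to a solution of (12). By Fatou's lemma and the continuity of $U$, the limit is a ray. It must be the unique ray from $y$.

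*Gains.* For $y_j>0$, integrating (19) gives

$$\frac{\hat q_j^*}{x_j}=\frac1{w(y)}\int_0^\infty w\,\frac{\gamma_j}{y_j}\,ds>0.$$

If $p_i\ge p_j$, then $\gamma_i/\gamma_j$ is nondecreasing by (20). So $\gamma_i/y_i\ge\gamma_j/y_j$, which orders the gains. ∎

**Development of part (b).** If $P=pI$, all the gains are equal, so $\hat q^*=x/|x|$.

Now let $f$ be unbiased, of unit norm, and continuous away from the origin. Its potential $u$ is continuous, and it tends to zero at infinity because $\pm u\le U$. Away from the origin, $u$ is $C^1$ with nonzero gradient, so it has no local extremum there. After replacing $f$ by $-f$ if necessary, we have $u(0)\ge0$, and then $0\le u(y)<u(0)$ for all $y\ne0$.

By Peano's theorem, $f$ has an integral curve from any $y\ne0$. Along it $u'=-w$, so it stays away from the origin and continues for all $s\ge0$. Its cost in (11) is at most $u(y)$. Hence $U\le u$, and so $u=U$.

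The function $U$ is even in each coordinate. On the $j$th axis its gradient therefore lies along that axis, and it has length $w$. Integrating along the axis gives

$$U(0)=\int_0^\infty e^{-p_js^2/2}ds=\sqrt{\pi/(2p_j)}$$

for every $j$. All the $p_j$ are therefore equal. ∎

The functional (21) is convex in the variables $c_j^2$. Evaluating $\hat q^*$ thus amounts to a convex problem for a single curve, and no $d$-dimensional grid is required.

## 5 Unknown Noise Level

Consider the linear model

$$z=H\mu+\sigma\varepsilon,\qquad\varepsilon\sim N(0,I_{d+k}),$$

where $H$ is known and has rank $d$, and both $\mu\ne0$ and $\sigma>0$ are unknown. Any nonsingular noise covariance that is known up to scale reduces to this form by whitening. The integer $k$ counts the redundant measurements. Define

$$P=(H^\top H)^{-1},\qquad y=H^\top z,\qquad x=Py,\qquad T=|z|^2,\qquad S=|z-Hx|^2=T-y^\top Py.$$

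Here $x$ is the least-squares estimate and $S$ is the residual sum of squares. Let $p$ and $\mathcal E$ be as before.

**Theorem 5.** *For the estimation of $q=\mu/|\mu|$ without bias for all $(\mu,\sigma)$, the following hold.*

*Case A ($k=0$). A nonrandomized unbiased estimator exists only if $P$ is a multiple of the identity.*

*Case B ($k\ge1$). There is a unique best unbiased estimator, and it is nonrandomized. It equals $-\nabla U_T/w_T$, where $U_T$ is the largest potential for the carrier density*

$$w_T(y)=(T-y^\top Py)^{k/2-1}\quad\text{on }\ \Omega_T=\{y:y^\top Py<T\},\qquad w_T=0\ \text{ elsewhere}. \tag{22}$$

*Case C ($k=2$). Almost surely, this estimator is*

$$\hat q^*=\frac{(I-\lambda P)^{-1}x}{|(I-\lambda P)^{-1}x|}, \tag{23}$$

*where $\lambda$ is the unique root in $(0,1/p)$ of $x^\top P^{-1}(I-\lambda P)^{-2}x=T$.*

*Case D ($k=3$). Almost surely, this estimator is*

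$$\hat q^*=S^{-1/2}P^{-1/2}\tan(\tau P^{1/2})\,x, \tag{24}$$

*where $\tau$ is the unique number in $(0,\pi/(2\sqrt p))$ that gives (24) unit norm.*

For example, heading determination from two planar vector observations, with exact references, an unknown common gain and an unknown noise level, has $d=2$ and $k=2$. It is solved by (23).

In all cases the density of $z$ is proportional to $\exp(\theta^\top y-T/(2\sigma^2))$, where $\theta=\mu/\sigma^2$ has direction $q$. Lemma 1 therefore applies.

**Development of Case A.** By the coarea formula, $\nu_T$ is the surface measure on $\partial\Omega_T$ divided by $2|x|$. A potential is constant inside the ellipsoid. It is also constant outside, where integrability forces it to vanish. The outward unit normal is $x/|x|$, so every unbiased estimator has $f=c(T)\,x$.

Since $y$ determines $z$, a nonrandomized estimator has $|f|=1$. Then $y^\top P^2y$ is constant on the ellipsoid $y^\top Py=T$, which forces $P=pI$. ∎

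**Development of Case B.** Polar coordinates in the $k$-dimensional residual space show that $\nu_T$ is proportional to $w_T\,dy$. Theorem 1(c) applies to each $T$. By scaling, $f_T^*(y)=f_1^*(y/\sqrt T)$, which is jointly measurable. Lemma 1 completes the proof. ∎

For $k\ge2$ the density (22) is bounded, so $U_T$ is Lipschitz on $\mathbb R^d$. It vanishes outside $\Omega_T$, as in Case A. It is therefore at most the distance to $\partial\Omega_T$ in the metric $w_T^2|dy|^2$. That distance, extended by zero, is itself a potential, so it equals $U_T$. In the remaining cases we assume $S>0$ and $y\not\perp\mathcal E$, which hold almost surely.

**Development of Case C.** Here $w_T=1$, so $U_T$ is the Euclidean distance to the ellipsoid. On $[0,1/p)$, the function $y^\top P(I-\lambda P)^{-2}y$ increases strictly from $T-S$ to infinity, so the root $\lambda$ exists and is unique.

The point $y^*=(I-\lambda P)^{-1}y$ lies on $\partial\Omega_T$. It minimizes the strictly convex function $y'\mapsto|y'-y|^2-\lambda y'^\top Py'$, whose second term is constant on $\partial\Omega_T$. It is therefore the unique nearest boundary point. The direction of $-\nabla U_T$ is that of $y^*-y=\lambda(I-\lambda P)^{-1}x$. ∎

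**Development of Case D.** Write $Q=P^{1/2}$. The unit-norm condition is equivalent to

$$y^\top P\sec^2(\tau Q)\,y=T. \tag{25}$$

On $(0,\pi/(2\sqrt p))$, the left side has positive derivative and increases from $T-S$ to infinity. So the root $\tau(y)$ is unique and smooth on $\Omega_T\setminus\mathcal E^\perp$. Put

$$V(y)=\tfrac12\big(T\tau-y^\top Q\tan(\tau Q)\,y\big).$$

By (25), this expression is stationary in $\tau$. Hence $\nabla V=-Q\tan(\tau Q)y$ and $|\nabla V|^2=S=w_T^2$.

The function $V$ has bounded gradient, and it depends on the $\mathcal E$-component of $y$ only through its length. It therefore extends to a Lipschitz function on $\Omega_T$. It tends to zero at the boundary, since $\tau^2|x|^2\le S$. Extended by zero, $V$ is a potential, so $V\le U_T$.

For the reverse inequality, consider the curve

$$c(s)=\cos((\tau-s)Q)\sec(\tau Q)\,y,\qquad0\le s\le\tau.$$

It runs from $y$ to $\partial\Omega_T$. At $c(s)$ the root of (25) is $\tau-s$, so $\dot c=-\nabla V(c)$. Hence $U_T(y)\le\int w_T|\dot c|\,ds=V(y)$. Thus $U_T=V$, and $-\nabla V/w_T$ is (24). ∎

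The same estimator appears in a problem where the whole covariance is unknown. Take $N\ge d+2$ independent samples $X_i$ from a Gaussian law with unknown mean $m\ne0$ and unknown covariance $C$. Given $W=\sum X_iX_i^\top$, the statistic $y=\sum X_i$ has natural parameter $C^{-1}m$. By the Wishart density formula, its carrier is proportional to $\det(W-yy^\top/N)^{(N-d-2)/2}$. This is (22), up to a factor, with $P=W^{-1}$, $T=N$ and $k=N-d$. The distance formula for the potential is measurable in $W$. Lemma 1 therefore gives the best unbiased estimator of the direction of $C^{-1}m$, the weight vector of the matched filter.

## 6 Conclusion

For a Gaussian quaternion estimate with known covariance and a mean of unknown length, the normalization bias can be removed exactly, and one estimator does so with the least mean-square error for every value of the mean. Its error is given by (13), its leading correction cancels the bias found in [7], and its singularities lie in a flat disc of the size of the noise. The underlying reason is that unbiased direction estimators are gradients of potentials, among which there is a largest. This holds in every exponential family of the form (2), and it extends to Gaussian linear models with an unknown noise level. It remains open whether a best unbiased estimator exists for the attitude matrix itself, or for two vector observations that are both noisy.
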